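\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_T}
\newcommand{\be}{\mathbf{e}}

\title{Worst-Case Time Horizons for Approximations of the RKHS Embedding Method over Manifolds of Dimension at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reproducing kernel Hilbert space (RKHS) embedding method estimates an unknown function in a differential equation by an infinite dimensional learning law, which is implemented with $n$ kernel centers. Over a compact $k$-dimensional manifold with native space $W^{s,2}$, the known bound on the approximation error in $W^{\mu,2}$ is $h^{s-\mu}$ times an exponential in the time $T$, where $h$ is the fill distance. This paper determines the worst-case error over trajectories of bounded speed, generated by a known input, when $k\geq2$ and $\nu=s-k/2>1$. For every sufficiently dense set of centers and $1\ll T\leq h^{-2\nu}$, the error has exact order $h^{s-\mu}+\sqrt{T}h^{\nu}$. For a zero initial estimate this order is multiplied by $\sqrt{T}h^\nu$. Thus $n$ evenly spread centers remain accurate for a time of order $n^{2s/k-1}$. No scheme that reads the initial estimate through $n$ linear functionals fixed in advance improves this order. If the centers or functionals may depend on the whole trajectory, the optimal horizon is $n^{2s/k}$, up to a logarithm. The growth $\sqrt Th^\nu$ also occurs, for $h^{-2}\le T\le h^{-2\nu}$ and quasi-uniform centers, in a fixed autonomous plant with linear dynamics on an ellipsoid.
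\end{abstract}

\section{Introduction}
Identifying the unknown part of a differential equation from one observed trajectory is a basic task in data-driven modeling. The RKHS embedding method \cite{Bobade,PartialPE} does this by running the gradient learning law of adaptive control in an RKHS. The resulting estimate $\hat f(t)$ has infinitely many degrees of freedom, so one computes an estimate $\hat f_n(t)$ in the span of $n$ kernel functions. Since the learning law is meant to run for a long time, one would like to know how long $\hat f_n(t)$ stays close to $\hat f(t)$.

Convergence on bounded time intervals was proved in \cite{Bobade}. Guo, Paruchuri and Kurdila \cite{GPK} obtained a rate for trajectories in a compact $k$-dimensional submanifold $\Omega$ over which the native space is $W^{s,2}(\Omega)$. If the centers have fill distance $h$, their Corollary 2 gives
\begin{equation}\label{eq:old}
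\|\hat f(T)-\hat f_n(T)\|_{W^{\mu,2}(\Omega)}\lesssim \sqrt{1+T}\,e^{bT}h^{s-\mu},\qquad k/2\le\mu\le\lceil s\rceil-1,
\end{equation}
for some $b>0$. This guarantees accuracy for a time of order $\log(1/h)$, and it has been used to motivate algorithms that spread the centers evenly \cite{Centers}. Other long-time results concern different laws or different quantities. They include ultimate bounds for a dead-zone law under an excitation condition \cite{Sufficient}, ultimate bounds on the prediction error with random features \cite{Boffi}, and regret bounds for projected online kernel regression \cite{Jezequel}. We know of no earlier lower bound for the growth in time of the error in Eq.~\ref{eq:old}.

This paper finds the expression that should replace the right side of Eq.~\ref{eq:old}. Put $\nu=s-k/2$ and $Z=\sqrt T h^\nu$, and suppose that $k\ge2$, $\nu>1$ and $0\le\mu\le s$. For every set of centers with small $h$, and for $1\ll T\le h^{-2\nu}$, Theorems \ref{th:upper} and \ref{th:lower} show that the worst-case error on $[0,T]$ has exact order
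\[
h^{s-\mu}+Z\quad\text{for general initial estimates},\qquad Z\,(h^{s-\mu}+Z)\quad\text{for the zero initial estimate}.
\]
In particular, the error can be of order one at time $h^{-2\nu}$, even in $L^2(\Omega)$. Theorems \ref{th:schemes} and \ref{th:adapted} show what other approximations can achieve for general initial estimates. Evenly spread centers are optimal among all schemes that retain $n$ linear functionals of the initial estimate chosen in advance. Centers distributed according to the time that the trajectory spends in each region lengthen the horizon by a factor of $n/\log n$, and no choice of functionals gains more than a factor of $n$.

The lower bounds come from thin loops. Consider a loop of length $h$ along the zero set of a coordinate function $v$, with a transverse excursion of size $\eta\approx T^{-1/2}$. For a suitable shape, a bump of height $h^\nu$ hidden between the centers produces a signal along the loop that the estimator partly attributes to a multiple of $(h^\nu/\eta)\,v$. An unresolved error of size $h^\nu$ is thereby converted into a global error of size $Z$.

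The worst case is taken over all curves of speed at most one, which the plant can follow when it has a known input. The proof of Eq.~\ref{eq:old} applies to this class without change, and Section \ref{sec:example} gives an example with no input. Our upper bounds hold for all $k\ge1$ and $\nu>0$. Our lower bounds do not cover $k=1$, which is the case simulated in \cite{GPK}, or $\nu\le1$.

Several of the tools are classical. We use Lyapunov and averaging arguments from adaptive control \cite{Anderson,Ioannou}, a dimension count from the theory of widths \cite{Pinkus}, the partitions of Birman and Solomyak \cite{BS}, and the dyadic bound for triangular truncation \cite{KP}. The higher rate for a zero initial estimate is a form of kernel superconvergence \cite{Schaback,KSW}.

\subsection{Notations}
The inner product and norm of the RKHS are $(\cdot,\cdot)$ and $\|\cdot\|$. The norms of $W^{\mu,2}(\Omega)$ and $C(\Omega)$ are $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$, so $\|\cdot\|_0$ is the $L^2(\Omega)$ norm. The inner product and norm of $L^2(0,T)$ are $\ip{\cdot}{\cdot}$ and $|\cdot|_T$, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ and the thresholds $h_0,T_0,n_0$ depend only on the manifold, the kernel, $\mu$, and the data $A,B,Q,\gamma$ introduced below.

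\section{Problem Setup}
\subsection{Native Spaces and Sobolev Spaces}
Let $\Omega\subset\R^d$ be a smooth, compact, connected $k$-dimensional submanifold without boundary. Let $H$ be an RKHS over $\Omega$ with kernel $\knl$, and write $\knl_x=\knl(x,\cdot)$. We assume throughout that
\[
H=W^{s,2}(\Omega)\ \text{ with equivalent norms},\qquad \nu:=s-k/2>0 .
\]
Then $\|\knl_x\|\le\bar k$ for some constant $\bar k$. The restriction to $\Omega$ of a kernel with native space $W^{\tau,2}(\R^d)$ satisfies the assumption with $\nu=\tau-d/2$ \cite{FW}. For a Mat\'ern kernel, $\nu$ is the usual order. If $\nu>1$, then $H\hookrightarrow C^1(\Omega)$.

Let $\Omega_n\subset\Omega$ be a set of $n$ centers, and let $h=\max_{x\in\Omega}\operatorname{dist}(x,\Omega_n)$ be its fill distance in the intrinsic metric. Let $\Pi$ be the orthogonal projection onto $H_n=\operatorname{span}\{\knl_\xi:\xi\in\Omega_n\}$. Its null space consists of the functions that vanish on $\Omega_n$.

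We use the following result of \cite{FW}, restated as Theorem 1 in \cite{GPK}. If $\sigma>k/2$ and $g\in W^{\sigma,2}(\Omega)$ vanishes on a finite set whose fill distance $h$ is below a threshold depending on $\Omega$ and $\sigma$, then $\|g\|_0\lesssim h^\sigma\|g\|_\sigma$. The standard inequalities $\|g\|_\mu\lesssim\|g\|_0^{1-\mu/\sigma}\|g\|_\sigma^{\mu/\sigma}$ and $\|g\|_\infty\lesssim\|g\|_0^{1-k/(2\sigma)}\|g\|_\sigma^{k/(2\sigma)}$ then give, for such $g$,
\begin{equation}\label{eq:zeros}
\|g\|_\mu\lesssim h^{\sigma-\mu}\|g\|_\sigma\quad(0\le\mu\le\sigma),\qquad \|g\|_\infty\lesssim h^{\sigma-k/2}\|g\|_\sigma .
\end{equation}
Put $\knl_x^\perp=(I-\Pi)\knl_x$. Since $\|\knl_x^\perp\|^2=\knl_x^\perp(x)$, it follows that $\|\knl_x^\perp\|\lesssim h^\nu$.

The next lemma converts lower bounds on inner products in $H$ into lower bounds in $L^2(\Omega)$.
\begin{lemma}\label{lm:read}
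Let $\mathcal C\subset H$ be compact and $c>0$. There is $c'>0$ such that $\|g\|_0\ge c'\|g\|$ whenever $|(g,v)|\ge c\|g\|$ for some $v\in\mathcal C$.
\end{lemma}
\begin{proof}
Otherwise there are unit vectors $g_j$ with $\|g_j\|_0\to0$ and a convergent sequence $v_j\in\mathcal C$ with $|(g_j,v_j)|\ge c$. But $g_j\to0$ weakly in $H$, so $(g_j,v_j)\to0$.
\end{proof}

\subsection{The Estimator and Its Worst-Case Error}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bf(x)+u(t),\qquad x(t)\in\Omega,
\end{equation}
where $A$ is Hurwitz, $B\in\R^d\setminus\{0\}$, $f\in H$ is unknown, and $u(t)\in\R^d$ is known. We call a Lipschitz curve in $\Omega$ \emph{admissible} if its speed is at most one. For each $f$, every admissible curve solves Eq.~\ref{eq:plant} for some bounded $u$.

Fix $\gamma>0$ and a positive definite $Q$, and let $A^\top P+PA=-Q$. The RKHS embedded estimator and its approximation are
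\begin{align}
\dot{\hat x}&=A\hat x+B\hat f(t)(x)+u, & \dot{\hat f}&=\gamma B^\top P(x-\hat x)\,\knl_x, & \hat f(0)&=\hat f_0,\label{eq:full}\\
\dot{\hat x}_n&=A\hat x_n+B\hat f_n(t)(x)+u, & \dot{\hat f}_n&=\gamma B^\top P(x-\hat x_n)\,\Pi\knl_x, & \hat f_n(0)&=\Pi\hat f_0,\label{eq:gal}
\end{align}
with $\hat x(0)=\hat x_n(0)=x(0)$. For $u=0$ these are the equations of \cite{GPK} restricted to $\Omega$. The input cancels from every error equation, as does the known term in the simulation of \cite{GPK}. We write $\bar x_n=\hat x-\hat x_n$ and $\bar f_n=\hat f-\hat f_n$.

\begin{defn}
For $0\le\mu\le s$, let $E_\mu(\Omega_n,T)$ be the supremum of $|\bar x_n(t)|+\|\bar f_n(t)\|_\mu$ over $0\le t\le T$, all admissible curves, and all $\|f\|\le1$, $\|\hat f_0\|\le1$. Let $E^0_\mu(\Omega_n,T)$ be the same supremum with $\hat f_0=0$.
\end{defn}

For a given curve, $U(t)$ denotes the linear map $\hat f_0\mapsto\hat f(t)$ defined by Eq.~\ref{eq:full} when $f=0$. For general $f$, adding $w$ to $\hat f_0$ adds $U(t)w$ to $\hat f(t)$.

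\section{Main Results}
\subsection{Upper Bounds}
Let $V\subseteq H$ be a closed subspace with orthogonal projection $\Pi_V$, and let $x$ be a continuous curve in $\Omega$. All the error equations in this paper have the form
\begin{equation}\label{eq:sys}
\dot e=Ae-B\phi(t)(x(t))+a(t),\qquad \dot\phi=\gamma(B^\top Pe)\,\Pi_V\knl_{x(t)}+b(t),
\end{equation}
with $e(t),a(t)\in\R^d$ and $\phi(t),b(t)\in V$.

\begin{lemma}\label{lm:energy}
With a constant $C$ depending only on $P,Q,\gamma$,
\[
\sup_{t\le T}\big(|e(t)|+\|\phi(t)\|\big)+|e|_T\le C\Big(|e(0)|+\|\phi(0)\|+|a|_T+\int_0^T\|b\|\,dt\Big).
\]
\end{lemma}
\begin{proof}
Let $W=e^\top Pe+\|\phi\|^2/\gamma$. Since $(\phi,\Pi_V\knl_x)=\phi(x)$, the coupling terms cancel and $\dot W=-e^\top Qe+2e^\top Pa+2(\phi,b)/\gamma$. If $\mathcal N$ is the left side of the claim, integration gives $\mathcal N^2\lesssim W(0)+\mathcal N\,(|a|_T+\int_0^T\|b\|\,dt)$.
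\end{proof}

The \emph{response in $V$} to $r\in L^2(0,T)$ is the solution of Eq.~\ref{eq:sys} with zero initial data, $a=Br$ and $b=0$. We write $S_Vr=B^\top Pe$. By Lemma \ref{lm:energy}, $S_V$ is bounded on $L^2(0,T)$ uniformly in $V$, $T$ and the curve. The response satisfies
\begin{equation}\label{eq:dual}
(\phi(T),v)=\gamma\ip{S_Vr}{(\Pi_Vv)\circ x}=\gamma\ip{r}{S_V^*[(\Pi_Vv)\circ x]},\qquad v\in H.
\end{equation}

\begin{thm}\label{th:upper}
Let $k\ge1$, $\nu>0$, $0\le\mu\le s$ and $h\le h_0$. For every $T>0$, with $Z=\sqrt Th^\nu$,
\[
E_\mu(\Omega_n,T)\lesssim h^{s-\mu}+Z,\qquad E^0_\mu(\Omega_n,T)\lesssim\min\{1,Z\}\,(h^{s-\mu}+Z).
\]
\end{thm}
\begin{proof}
Put $y=B^\top P(x-\hat x)$. The pair $(x-\hat x,\hat f-f)$ solves Eq.~\ref{eq:sys} with $V=H$, $a=0$ and $b=0$. Hence $\sup_t\|\hat f(t)\|+|y|_T\lesssim1$. Write $\bar f_n=\psi-\phi$, where
\begin{equation}\label{eq:split}
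\psi(t)=(I-\Pi)\hat f(t)=(I-\Pi)\hat f_0+\gamma\int_0^ty(\zeta)\knl^\perp_{x(\zeta)}d\zeta,\qquad \phi=-\Pi\bar f_n .
\end{equation}
Subtracting Eq.~\ref{eq:gal} from Eq.~\ref{eq:full} shows that $(\bar x_n,\phi)$ is the response in $H_n$ to $r(t)=\psi(t)(x(t))$. For later use we record that
\begin{equation}\label{eq:r}
r=[(I-\Pi)\hat f_0]\circ x+\gamma L^\perp y,\qquad (L^\perp y)(t)=\int_0^t(\knl^\perp_{x(t)},\knl^\perp_{x(\zeta)})\,y(\zeta)\,d\zeta .
\end{equation}
Lemma \ref{lm:energy} and Eq.~\ref{eq:zeros} give
\begin{equation}\label{eq:parts}
\sup_{t\le T}\big(|\bar x_n|+\|\phi\|\big)\lesssim|r|_T\lesssim Z\sup_{t\le T}\|\psi\|,\qquad\|\psi(t)\|_\mu\lesssim h^{s-\mu}\|\psi(t)\| .
\end{equation}
We always have $\|\psi(t)\|\le\|\hat f(t)\|\lesssim1$. If $\hat f_0=0$, Eq.~\ref{eq:split} also gives $\|\psi(t)\|\lesssim h^\nu\sqrt T\,|y|_T\lesssim Z$.
\end{proof}

\subsection{The Response along a Thin Loop}
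A \emph{profile} is a smooth, even, $2\pi$-periodic function $q$ with mean zero and mean square one. We put $q_0=q$ and $q_1(\theta)=\int_0^\theta q$, so that $q_1$ is odd and periodic. For $\omega\in2\pi\mathbb N$ we write $q_\omega(t)=q(\omega t)$. Then $|q_\omega|_T=\sqrt T$ for integer $T$. Let $\beta=B^\top PB>0$.

\begin{lemma}\label{lm:avg}
Let $X:\R\to\Omega$ be continuous and $2\pi$-periodic, let $x(t)=X(\omega t)$, and let $T\in\mathbb N$. For a profile $q$ and a closed subspace $V$, define
\[
\Lambda=\max_{i=0,1}\Big\|\Pi_V\int_0^{2\pi}q_i(\theta)\knl_{X(\theta)}\,d\theta\Big\|.
\]
Then, with $C_1$ depending only on $A,B,Q,\gamma$ and $\bar k$,
\[
|S_V\dot q_\omega-\beta q_\omega|_T+|S_V^*\dot q_\omega+\beta q_\omega|_T\le C_1\sqrt T\Big(\frac{|q(0)|}{\sqrt T}+\frac1\omega+\sqrt T\Lambda\Big).
\]
\end{lemma}
\begin{proof}
The constants in this proof depend only on the listed data, because $\int_0^{2\pi}|q|\le2\pi$ and $|q_1|\le2\pi$. Let $e_0(t)=Bq_\omega(t)+\omega^{-1}ABq_1(\omega t)$. Then
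\[
\dot e_0=Ae_0+B\dot q_\omega-\omega^{-1}A^2Bq_1(\omega t).
\]
The $V$-valued function $\gamma(B^\top Pe_0)\Pi_V\knl_x$ has period $2\pi/\omega$, and its mean $b$ satisfies $\|b\|\lesssim\Lambda$. Hence
\[
\phi_0(t)=\int_0^t\big[\gamma(B^\top Pe_0)\Pi_V\knl_{x}-b\big]\,d\zeta
\]
is periodic, and $\|\phi_0(t)\|\lesssim1/\omega$. Let $(e,\phi)$ be the response to $\dot q_\omega$. The difference $(e-e_0,\phi-\phi_0)$ solves Eq.~\ref{eq:sys} with initial value $(-Bq(0),0)$, with this constant $b$, and with
\[
a(t)=\omega^{-1}A^2Bq_1(\omega t)-B\phi_0(t)(x(t))=O(1/\omega).
\]
Lemma \ref{lm:energy} gives $|e-e_0|_T\lesssim|q(0)|+\sqrt T/\omega+T\Lambda$. Since $B^\top Pe_0=\beta q_\omega+O(1/\omega)$, the estimate for $S_V$ follows.

For the adjoint, let $G$ be causal convolution with $B^\top P\exp(At)B$, and let $L$ be the Volterra operator with kernel $(\Pi_V\knl_{x(t)},\Pi_V\knl_{x(\zeta)})$, $\zeta<t$. The function $y=S_Vr$ solves $y=G(r-\gamma Ly)$, so
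\[
S_V=(I+\gamma GL)^{-1}G=G(I+\gamma LG)^{-1}.
\]
Let $R$ be the reflection $t\mapsto T-t$, and mark with a tilde the operators of the reversed curve $x(T-t)=X(-\omega t)$. Then $G^*=RGR$ and $L^*=R\tilde LR$, whence $S_V^*=R\tilde S_VR$. The reversed loop has the same $\Lambda$, while $Rq_\omega=q_\omega$ and $R\dot q_\omega=-\dot q_\omega$. The first estimate, applied to $\tilde S_V$, completes the proof.
\end{proof}

Fix a finite atlas of $\Omega$ with coordinate domains $(-2,2)^k$, such that the cubes $(-\frac12,\frac12)^k$ cover $\Omega$. Within a chart we identify a point with its coordinates $p=(p_1,\dots,p_k)$. Fix also an integer $M>\nu$.

\begin{lemma}\label{lm:moment}
Let $\nu>1$, and let the profile $q$ be orthogonal to the trigonometric polynomials of degree less than $M$. Let $X=z+\rho\,\mathbf a+\eta\,\mathbf b$, where $\rho,\eta>0$, $\mathbf a$ is an $\R^k$-valued trigonometric polynomial of degree one, and $\mathbf b$ is continuous and $2\pi$-periodic. If $X$ and $z+\rho\,\mathbf a$ lie in $[-1,1]^k$, then $\Lambda\le C(\rho^\nu+\eta)$, with $C$ independent of $z,\rho,\eta$ and $V$.
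\end{lemma}
\begin{proof}
It suffices to bound $\int q_i(\theta)g(X(\theta))\,d\theta$ for $\|g\|\le1$. After multiplication by a cutoff, we may regard $g$ as an element of $W^{s,2}(\R^k)$ of bounded norm. Since $g$ is Lipschitz, replacing $X$ by $z+\rho\,\mathbf a$ changes the integral by $O(\eta)$. Both $q_0$ and $q_1$ are orthogonal to $(\xi\cdot\mathbf a)^j$ for $\xi\in\R^k$ and $j<M$. Taylor's formula therefore gives
\[
\Big|\int_0^{2\pi} q_i(\theta)\exp\big(\mathrm i\rho\,\xi\cdot\mathbf a(\theta)\big)\,d\theta\Big|\lesssim\min\{1,|\rho\xi|^M\}.
\]
By Fourier inversion and the Cauchy--Schwarz inequality,
\[
\Big|\int_0^{2\pi}q_i\,g(z+\rho\,\mathbf a)\,d\theta\Big|^2\lesssim\int_{\R^k}|\xi|^{-2s}\min\{1,|\rho\xi|^{2M}\}\,d\xi=C\rho^{2\nu}.
\]
The last integral converges because $0<\nu<M$.
\end{proof}

We now construct the loops, assuming $k\ge2$ and $\nu>1$. Fix a profile $q$ as in Lemma \ref{lm:moment} that equals a positive constant on $[2\pi/3,4\pi/3]$. To obtain one, add to the constant $1$ an even function supported in $(-\pi/2,\pi/2)$ modulo $2\pi$ so that the first $M$ cosine moments of the sum vanish, and normalize. This is possible because the cosines are linearly independent on that interval.

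Fix a smooth $\chi:\R^k\to[0,1]$ supported in $\{|p|\le\frac12\}$ with $\chi(0)=1$, and fix $\vartheta\in C_c^\infty((-2,2)^k)$ equal to one on $[-1,1]^k$. Let $\be_j$ denote the standard unit vectors. For a site $z\in[-\frac12,\frac12]^k$ and small $\rho,\eta>0$, define
\begin{equation}\label{eq:loop}
X_z(\theta)=z+\rho(1+\cos\theta)\be_1+\eta q'(\theta)\be_2,\qquad
w_z(p)=\rho^\nu\chi\Big(\frac{p-z}{\rho}\Big),\qquad v_z(p)=(p_2-z_2)\vartheta(p).
\end{equation}
The functions $v_z$ form a compact subset of $H$. If the bumps $w_{z_j}$ lie in one chart and have disjoint supports, then
\begin{equation}\label{eq:bumps}
\Big\|\sum_jc_jw_{z_j}\Big\|\lesssim|c|.
\end{equation}
Indeed, the norm of integer order $l$ is $O(\rho^{s-l}|c|)$ by scaling, and the interpolation inequality gives the order $s$.

The point $X_z(\theta)$ can lie in the support of $w_z$ only if $\cos\theta\le-\frac12$. There $q$ is a positive constant and $q'=0$. Hence $w_z(X_z(\theta))=\rho^\nu\chi((1+\cos\theta)\be_1)$, whatever the value of $\eta$. For $x(t)=X_z(\omega t)$ and integer $T$ we obtain
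\begin{equation}\label{eq:signals}
v_z\circ x=\frac\eta\omega\dot q_\omega,\qquad|w_z\circ x|_T\le\rho^\nu\sqrt T,\qquad\ip{w_z\circ x}{q_\omega}=\kappa\rho^\nu T,
\end{equation}
where $\kappa\in(0,1]$ depends only on $q$ and $\chi$.

\begin{lemma}\label{lm:loop}
Let $k\ge2$, $\nu>1$ and $0<\delta\le\kappa/2$. There are $\omega\in2\pi\mathbb N$, $\epsilon\in(0,1)$ and $T_\delta$ with the following property. Let $T\ge T_\delta$ be an integer, let $\sqrt T\rho^\nu\le\epsilon$, and put $\eta=\epsilon/\sqrt T$ and $\alpha=\beta\eta/\omega$. Then for every site $z$ the curve $x(t)=X_z(\omega t)$ is admissible, and for every closed subspace $V$,
\begin{equation}\label{eq:resp}
|S_V(v_z\circ x)-\alpha q_\omega|_T+|S_V^*(v_z\circ x)+\alpha q_\omega|_T\le\delta\alpha\sqrt T .
\end{equation}
Moreover, with constants that also depend on $\delta$, the function $g=U(T)w_z-w_z$ satisfies
\begin{equation}\label{eq:amp}
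(g,v_z)\gtrsim\sqrt T\rho^\nu,\qquad\|g\|_0\gtrsim\sqrt T\rho^\nu .
\end{equation}
\end{lemma}
\begin{proof}
By Lemmas \ref{lm:avg} and \ref{lm:moment}, the left side of Eq.~\ref{eq:resp} is at most $C\alpha\sqrt T\,(T^{-1/2}+\omega^{-1}+\epsilon)$, provided that the loop lies in $[-1,1]^k$. Choose $\omega$ large and $\epsilon$ small, and then $T_\delta$ large. Since $\rho^\nu$ and $\eta$ are at most $T_\delta^{-1/2}$, the last choice also keeps the loop in the cube and makes its speed, which is $O(\omega(\rho+\eta))$, at most one.

The function $U(t)w_z-w_z$ is the second component of the response in $H$ to $-w_z\circ x$. Eqs.~\ref{eq:dual}, \ref{eq:signals} and \ref{eq:resp} give
\[
(g,v_z)=-\gamma\ip{w_z\circ x}{S_H^*(v_z\circ x)}\ge\gamma\alpha(\kappa-\delta)\rho^\nu T\asymp\sqrt T\rho^\nu .
\]
Lemma \ref{lm:energy} gives $\|g\|\lesssim\sqrt T\rho^\nu$. Hence Lemma \ref{lm:read} applies, and $\|g\|_0\gtrsim\|g\|\gtrsim(g,v_z)$.
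\end{proof}

\subsection{Lower Bounds for Every Set of Centers}
The next theorem shows that both estimates of Theorem \ref{th:upper} are sharp until the error reaches order one. It requires no separation of the centers.

\begin{thm}\label{th:lower}
Let $k\ge2$, $\nu>1$ and $0\le\mu\le s$. There are $h_0,T_0>0$ such that, for every $\Omega_n\subset\Omega$ with fill distance $h\le h_0$ and every $T_0\le T\le h^{-2\nu}$,
\[
E_\mu(\Omega_n,T)\asymp h^{s-\mu}+\sqrt T\,h^\nu,\qquad
E^0_\mu(\Omega_n,T)\asymp\sqrt T\,h^{\nu+s-\mu}+T\,h^{2\nu}.
\]
\end{thm}
\begin{proof}
Only the lower bounds remain. Choose $z\in\Omega$ at distance $h$ from $\Omega_n$, and a chart in which $z\in[-\frac12,\frac12]^k$. Let $\rho=c_*h$, where $c_*\le1$ depends only on the atlas and is so small that the support of $w=w_z$ misses $\Omega_n$. Then $\Pi w=0$. Write $v=v_z$ and $Z=\sqrt Th^\nu$. The norms of $w$ and $v$ are bounded, so by linearity we may use them as data without normalizing.

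We first fix the parameters. Along the loop in Eq.~\ref{eq:loop}, with $T$ an integer, the operator norm of $L^\perp$ is at most $C_2Th^{2\nu}$. The symmetry of its kernel and Eq.~\ref{eq:signals} give
\begin{equation}\label{eq:square}
\ip{L^\perp q_\omega}{q_\omega}=\frac12\Big\|\int_0^Tq_\omega\knl_x^\perp\,dt\Big\|^2\ge\frac{\ip{w\circ x}{q_\omega}^2}{2\|w\|^2}\ge c_2T^2h^{2\nu}.
\end{equation}
Here $c_2$ and $C_2$ do not depend on $\omega$ or $\eta$. Use Lemma \ref{lm:loop} with $\delta=\min\{\kappa/2,\,c_2/(10C_2)\}$, so that $\alpha\asymp T^{-1/2}$. Let $Z_0\le\epsilon$ be a small constant, specified below. The errors are nondecreasing in $T$. Replacing $T$ by $\lfloor Z_0^2T\rfloor$ and taking $T_0$ large, we may therefore assume that $T\ge T_\delta$ is an integer and $Z\le Z_0$.

\emph{General initial estimates.} Take $f=0$ and $\hat f_0=w$. Then $\hat f_n\equiv0$ and $\bar f_n(t)=U(t)w$. By Eq.~\ref{eq:amp}, $\|\bar f_n(T)-\bar f_n(0)\|_0\gtrsim Z$, so $E_\mu\gtrsim Z$. If $\mu\le k/2$, this suffices because $h^{s-\mu}\le h^\nu\le Z$. If $\mu>k/2$, Eq.~\ref{eq:zeros} with $\sigma=\mu$ also gives
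\[
\|\bar f_n(0)\|_\mu\gtrsim h^{k/2-\mu}w(z)\asymp h^{s-\mu}.
\]

\emph{Zero initial estimate.} Take $f=v$ and $\hat f_0=0$, and use the notation of Eq.~\ref{eq:split}. By Eq.~\ref{eq:resp},
\[
y=S_H(v\circ x)=\alpha(q_\omega+\varepsilon_1),\qquad|\varepsilon_1|_T\le\delta\sqrt T .
\]
We have $\|v-\Pi v\|_\infty\lesssim h^\nu\asymp\alpha Z$, and $S_{H_n}^*$ is uniformly bounded. For sufficiently small $Z_0$ it follows that
\[
S^*_{H_n}[(\Pi v)\circ x]=-\alpha(q_\omega+\varepsilon_2),\qquad|\varepsilon_2|_T\le2\delta\sqrt T .
\]
Eqs.~\ref{eq:dual} and \ref{eq:r} now give $(\phi(T),v)=-\gamma^2\alpha^2\ip{L^\perp(q_\omega+\varepsilon_1)}{q_\omega+\varepsilon_2}$. By Eq.~\ref{eq:square},
\[
|(\phi(T),v)|\ge\gamma^2\alpha^2(c_2-5\delta C_2)T^2h^{2\nu}\gtrsim Z^2 .
\]
The proof of Theorem \ref{th:upper} gives $\|\phi(T)\|\lesssim Z^2$ and $\|\psi(T)\|_0\lesssim h^sZ\le h^{k/2}Z^2$. Lemma \ref{lm:read} yields $\|\phi(T)\|_0\gtrsim Z^2$. Hence, for small $h_0$,
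\begin{equation}\label{eq:Z2}
\|\bar f_n(T)\|_\mu\gtrsim\|\phi(T)\|_0-\|\psi(T)\|_0\gtrsim Z^2 .
\end{equation}
This settles the case $\mu\le k/2$.

Suppose that $\mu>k/2$. Since $(\psi(T),w)=\gamma\ip{y}{w\circ x}\ge\gamma\alpha(\kappa-\delta)\rho^\nu T$, we have $\|\psi(T)\|\gtrsim Z$. Using $|y|_T\lesssim1$ and Eq.~\ref{eq:zeros} with $\sigma=\mu$, we find
\[
Z^2\lesssim\|\psi(T)\|^2=\gamma\ip{y}{\psi(T)\circ x}\lesssim\sqrt T\,\|\psi(T)\|_\infty\lesssim Zh^{\mu-s}\|\psi(T)\|_\mu .
\]
Therefore $Zh^{s-\mu}\lesssim\|\psi(T)\|_\mu\lesssim\|\bar f_n(T)\|_\mu+Z^2\lesssim\|\bar f_n(T)\|_\mu$, where the last step is Eq.~\ref{eq:Z2}.
\end{proof}

The curve may be continued after time $T$ through all the centers. The theorem thus remains true under the convention of \cite{GPK} that the centers belong to the positive orbit.

Beyond the time $h^{-2\nu}$, the factor $\sqrt T$ in Theorem \ref{th:upper} is still necessary, although we do not determine its coefficient. This is an instance of parameter drift \cite{Ioannou}, caused here by the approximation alone.

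\begin{prop}\label{pr:drift}
Let $k\ge2$, $\nu>1$, $0\le\mu\le s$ and $h\le h_0$. Then $E_\mu^0(\Omega_n,T)\ge c(\Omega_n)\sqrt T$ for some $c(\Omega_n)>0$ and all sufficiently large $T$.
\end{prop}
\begin{proof}
Let $v=\Pi v_z$ with $z=0$. By Eq.~\ref{eq:zeros} and the Sobolev embedding of an order between $k/2+1$ and $s$, the function $v$ is $C^1$-close to $p_2$ on $[-1,1]^k$. The implicit function theorem gives a $C^1$ map $\Psi$ from a neighborhood of $0\in\R^2$ into this cube, such that $\Psi(a,b)$ has first coordinate $a$ and $v(\Psi(a,b))=b$.

Choose $\omega$ with $C_1/\omega\le\beta/4$, and then $\rho$ so small that $\Psi(\rho\cos\omega t,0)$ has speed at most $\frac12$. By counting dimensions, there is a polynomial $g$ such that $q(\theta)=g(\cos\theta)$ is a profile orthogonal to the $n$ even functions $\knl_\xi(\Psi(\rho\cos\theta,0))$, $\xi\in\Omega_n$. The odd function $q_1$ is orthogonal to them as well. For $X(\theta)=\Psi(\rho\cos\theta,\eta q'(\theta))$ and $V=H_n$ we therefore have $\Lambda\le C(\Omega_n)\eta$.

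Take $\eta=c/\sqrt T$ with $c$ small and $T$ a large integer. Then $x(t)=X(\omega t)$ is admissible, and Lemma \ref{lm:avg} gives $|S^*_{H_n}\dot q_\omega+\beta q_\omega|_T\le\beta\sqrt T/2$. Let $f=g(p_1/\rho)\vartheta$, which does not depend on $T$, and let $\hat f_0=0$. The pair $(x-\hat x_n,\hat f_n)$ is the response in $H_n$ to $f\circ x=q_\omega$, and $v\circ x=(\eta/\omega)\dot q_\omega$. By Eq.~\ref{eq:dual},
\[
|(\hat f_n(T),v)|\ge\frac{\gamma\beta\eta T}{2\omega}=\frac{\gamma\beta c}{2\omega}\sqrt T .
\]
All norms on $H_n$ are equivalent, and $\|\hat f(T)\|\lesssim\|f\|$. Normalizing $f$ proves the claim.
\end{proof}

\subsection{Other Schemes and Centers Adapted to the Trajectory}
One might hope to do better with another trial space or a modified learning law. The following definition covers these possibilities.

\begin{defn}
A \emph{scheme of order $n$} consists of a linear map $N:H\to\R^n$ and an arbitrary rule that produces approximations of $\hat f(t)$ from $N\hat f_0$ and the signals $x(\cdot)$ and $u(\cdot)$.
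\end{defn}

Eq.~\ref{eq:gal} is such a scheme, with $N\hat f_0=\hat f_0|_{\Omega_n}$. So are its variants with other projections of rank $n$, with leakage, or with dead zones. If $Nw=0$, a scheme returns the same output for $\hat f_0=w$ and $\hat f_0=-w$, while the two exact estimates differ by $2U(t)w$. For any $f$, its worst $W^{\mu,2}$ error over $t\le T$ and $\|\hat f_0\|\le1$ is thus at least
\[
D_\mu(N,x,T)=\sup\big\{\|U(t)w\|_\mu:\ t\le T,\ Nw=0,\ \|w\|\le1\big\}.
\]

\begin{thm}\label{th:schemes}
Let $k\ge2$, $\nu>1$ and $0\le\mu\le s$. There are $n_0,T_0$ such that the following hold for $n\ge n_0$.

(a) For every linear $N:H\to\R^n$ and $T_0\le T\le n^{2\nu/k}$, there is an admissible curve with
\[
D_\mu(N,x,T)\gtrsim n^{-(s-\mu)/k}+\sqrt T\,n^{-\nu/k}.
\]

(b) For $T_0n\le T\le n^{2s/k}$, there is one admissible curve such that every linear $N:H\to\R^n$ satisfies
\[
D_\mu(N,x,T)\gtrsim n^{-(s-\mu)/k}+\sqrt T\,n^{-s/k}.
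\]
\end{thm}
\begin{proof}
Use Lemma \ref{lm:loop} with $\delta=\kappa/2$. Let $m=Jn$, where the integer $J\ge2$ is a constant chosen below, and put $\rho=m^{-1/k}/8$. In one chart choose distinct sites $z_1,\dots,z_m\in4\rho\mathbb Z^k\cap[-\frac12,\frac12]^k$. Write $w_j,v_j,X_j$ for the objects in Eq.~\ref{eq:loop}, and put $w[c]=\sum_jc_jw_j$.

The loop $X_j$ misses the support of $w_i$ for $i\ne j$. Indeed, comparison of first coordinates shows that a meeting requires $z_i$ and $z_j$ to have the same first coordinate, and $\cos\theta\le-\frac12$. Then $q'(\theta)=0$, so the other coordinates of the two sites agree as well.

Given $N$, let $\mathcal P$ be the orthogonal projection of $\R^m$ onto $\{c:Nw[c]=0\}$. Since $\operatorname{tr}(I-\mathcal P)\le n$, there is an index $j$ such that $c=\mathcal P\be_j$ satisfies
\begin{equation}\label{eq:count}
|c|\le1,\qquad|c-\be_j|^2\le1/J,\qquad c_j=1-|c-\be_j|^2\ge1/2 .
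\end{equation}
Put $w=w[c]$. Then $Nw=0$, and $\|w\|\lesssim1$ by Eq.~\ref{eq:bumps}. The function $w$ vanishes on a finite set of fill distance $O(\rho)$, and $w(z_j)\ge\rho^\nu/2$. For $\mu>k/2$, Eq.~\ref{eq:zeros} gives $D_\mu\gtrsim\|w\|_\mu\gtrsim n^{-(s-\mu)/k}$. For $\mu\le k/2$, the first term in each claim is dominated by the second. It remains to obtain the second terms.

(a) Follow $X_j$, with the parameters of Lemma \ref{lm:loop} for the time $T_1=\lfloor\epsilon^2T\rfloor$. Its hypotheses hold if $T_0$ is large. Since $w\circ x=c_j\,w_j\circ x$, we have $U(T_1)w-w=c_j(U(T_1)w_j-w_j)$. By Eq.~\ref{eq:amp}, $D_\mu\gtrsim\sqrt{T_1}\rho^\nu\asymp\sqrt Tn^{-\nu/k}$.

(b) Put $T_1=\lfloor\epsilon^2T/(2m)\rfloor$ and $\Delta=\sqrt{T_1}\rho^\nu$. Then $\Delta\le\epsilon$, and for large $T_0$ we have $T_1\ge T_\delta$ and $\Delta\asymp\sqrt Tn^{-s/k}$. Follow $X_1,\dots,X_m$ in turn, each for time $T_1$ with the parameters of Lemma \ref{lm:loop}. The $i$th visit starts at some time $t_i$, and it begins and ends at $z_i+2\rho\be_1$. Join consecutive visits by segments, with detours along the boundary spheres of the balls $|p-z_i|\le\rho/2$. Each joining path has bounded length, and all the bumps vanish on it. The total time is at most $mT_1+Cm\le T$ if $T_0$ is large. Afterwards the curve stays at rest. It does not depend on $N$.

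For every $c'\in\R^m$ and $t\le T$, Lemma \ref{lm:energy} and Eq.~\ref{eq:signals} give
\begin{equation}\label{eq:rows}
\|U(t)w[c']-w[c']\|\lesssim|w[c']\circ x|_T\le\Delta|c'| .
\end{equation}
Thus the functional $\ell(c')=(U(t_j+T_1)w[c']-w[c'],v_j)$ satisfies $|\ell(c')|\le C_3\Delta|c'|$. Since $w_j\circ x=0$ before $t_j$, the response to this signal vanishes until $t_j$, and Eq.~\ref{eq:amp} gives $\ell(\be_j)\ge c_3\Delta$. The constants $c_3,C_3$ are independent of $J$, so we may choose $J\ge(2C_3/c_3)^2$. Eq.~\ref{eq:count} then gives $\ell(c)\ge c_3\Delta/2$. By Eq.~\ref{eq:rows} and Lemma \ref{lm:read}, $\|U(t_j+T_1)w-w\|_0\gtrsim\Delta$.
\end{proof}

Evenly spread centers have $h\asymp n^{-1/k}$, so by Theorem \ref{th:upper} they attain the bound in part (a). The bound in part (b) is smaller. The next theorem shows that Eq.~\ref{eq:gal} attains it for $T\le n^{2s/k}/\log^2n$ if the centers are adapted to the trajectory.

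\begin{thm}\label{th:adapted}
Let $k\ge1$, $\nu>0$, $0\le\mu\le s$, $n\ge n_0$ and $T>0$, and put $Y=\sqrt Tn^{-s/k}$. For every admissible curve on $[0,T]$ there is a set of at most $n$ centers in $\Omega$ such that, for all $\|f\|\le1$ and $\|\hat f_0\|\le1$,
\[
\sup_{t\le T}\big(|\bar x_n(t)|+\|\bar f_n(t)\|_\mu\big)\lesssim n^{-(s-\mu)/k}+Y+Y^2\log n .
\]
\end{thm}
\begin{proof}
Let $\lambda(\mathcal Q)$ be the time that the curve spends in a set $\mathcal Q$, and let $n_1=cn$ for a small constant $c$. We use the stopping rule of \cite{BS}. In each chart start from $[-\frac12,\frac12)^k$, and split a dyadic cube $\mathcal Q$ of side $l$ into its $2^k$ children whenever
\[
\lambda(\mathcal Q)\,l^{2\nu}>Tn_1^{-2s/k}.
\]
At most $\min\{l^{-k},\,l^{2\nu}n_1^{2s/k}\}$ cubes of side $l$ are split in each chart. The two expressions agree at $l=n_1^{-1/k}$. Summing two geometric series shows that there are $O(n_1)$ terminal cubes. Each satisfies $\lambda(\mathcal Q)l^{2\nu}\lesssim Y^2$.

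Place in each terminal cube a scaled copy of a fixed finite set that is unisolvent for the polynomials of degree less than $s$. Add $O(n_1)$ points of fill distance $O(n_1^{-1/k})$. For small $c$ there are at most $n$ centers in all.

If $g$ vanishes at the centers, the Bramble--Hilbert lemma (see \cite{DS} for fractional order) gives $\sup_{\mathcal Q}|g|\lesssim l^\nu|g|_{W^{s,2}(\mathcal Q)}$ on each terminal cube. Here the seminorm is the one of top order, in Slobodeckij form when $s$ is fractional. Its squares over the terminal cubes sum to $O(\|g\|^2)$. In particular, $\|\knl_p^\perp\|\lesssim l^\nu$ for $p\in\mathcal Q$. Summation over the cubes gives
\begin{equation}\label{eq:occ}
|[(I-\Pi)g]\circ x|_T\lesssim Y\|g\|\quad(g\in H),\qquad\int_0^T\|\knl_{x(t)}^\perp\|^2dt\lesssim nY^2 .
\end{equation}

Let $\mathcal K$ be the integral operator on $L^2(0,T)$ with kernel $(\knl^\perp_{x(t)},\knl^\perp_{x(\zeta)})$. It is the product of the map $g\mapsto[(I-\Pi)g]\circ x$ and its adjoint, so its norm is $O(Y^2)$. The operator $L^\perp$ is its lower triangular part. Choose $j$ with $n\le2^j<2n$, and divide $[0,T]$ into $2^j$ intervals that carry equal shares of the integral in Eq.~\ref{eq:occ}. Each diagonal block of $L^\perp$ then has Hilbert--Schmidt norm $O(Y^2)$.

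Group the intervals in a binary tree. The rest of $L^\perp$ is a sum of $j$ operators, one for each level. Each is an orthogonal direct sum of blocks $1_{I''}\mathcal K1_{I'}$, where $I'$ and $I''$ are left and right siblings, and so has norm $O(Y^2)$. Hence $L^\perp$ has norm $O(Y^2\log n)$. Eq.~\ref{eq:r} now gives $|r|_T\lesssim Y+Y^2\log n$, and Eq.~\ref{eq:parts} completes the proof.
\end{proof}

The centers in Theorem \ref{th:adapted} are chosen with knowledge of the whole curve on $[0,T]$, and they need not lie on it. Since $2\nu/k=2s/k-1$, Theorems \ref{th:upper}, \ref{th:schemes} and \ref{th:adapted} have the following consequence.

\begin{cor}
Let $k\ge2$, $\nu>1$ and $0\le\mu<s$, and fix a sufficiently small tolerance. Consider the longest time for which a scheme of order $n$ can keep its $W^{\mu,2}$ error below the tolerance, for all admissible curves and all $\|f\|,\|\hat f_0\|\le1$. For large $n$, this time is of order $n^{2s/k-1}$ if $N$ is chosen independently of the curve. It lies between $c\,n^{2s/k}/\log n$ and $n^{2s/k}$ if $N$ may depend on the curve. The constants depend on the tolerance.
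\end{cor}

\section{An Autonomous Example}\label{sec:example}
The loops above were produced by an input. We now show that the growth $\sqrt Th^\nu$ also occurs for one fixed plant of exactly the form studied in \cite{GPK}. Only the initial data vary with $h$ and $T$. The orbits used are small and periodic, so here the centers fill $\Omega$ without lying on the orbit. The hypotheses of Theorem 2 and Corollary 2 of \cite{GPK} allow this.

\begin{prop}
Let $d=5$, let $(A,B)$ be controllable, and let the kernel have native space $W^{\tau,2}(\R^5)$ with $\nu=\tau-5/2>1$. There are $f\in C_c^\infty(\R^5)$ and an invariant four-dimensional ellipsoid $\Omega$ of $\dot x=Ax+Bf(x)$ with the following property. Let $c_0>0$, and let $\Omega_n\subset\Omega$ have fill distance $h\le h_0$ and mutual distances at least $c_0h$. For $h^{-2}\le T\le h^{-2\nu}$ there are $x(0)\in\Omega$ and $\|\hat f_0\|\le1$ such that
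\[
\sup_{t\le T}\|\bar f_n(t)\|_0\gtrsim\sqrt T\,h^\nu .
\]
The constant and $h_0$ may depend on $c_0$.
\end{prop}
\begin{proof}
Take the profile $q(\theta)=\sqrt2\cos M\theta$. The constant $C_1$ in Lemma \ref{lm:avg} can be chosen independently of $\Omega$, because the kernel is bounded on $\R^5$. Fix $\omega\in2\pi\mathbb N$ with $C_1/\omega\le\beta/4$. By pole placement there is a row vector $F$ such that $A+BF$ has the distinct eigenvalues $0,\pm\mathrm i\omega,\pm\mathrm iM\omega$. In suitable linear coordinates $(z_1,z_2,z_3)\in\mathbb C^2\times\R$, its flow is
\[
(z_1,z_2,z_3)\mapsto(e^{\mathrm i\omega t}z_1,\,e^{\mathrm iM\omega t}z_2,\,z_3).
\]
Let $\Omega$ be the unit sphere in these coordinates, and let $f(x)=Fx$ near $\Omega$. We use $(z_1,z_2)$, up to a fixed dilation, as a chart near the pole $z_3=1$.

Fix a smooth function $W$ supported in $\{\frac12\le|z_1|\le2,\ |z_2|\le2\}$ and equal to $\sqrt2\operatorname{Re}z_1^M$ on $\{|z_1|=1,\ |z_2|\le1\}$. In the chart put $w=\rho^\nu W(z_1/\rho,z_2/\rho)$. As in Eq.~\ref{eq:bumps}, $\|w\|\lesssim1$. Let $\epsilon$ be a small constant. The supports of $w$ for $\rho=\epsilon h$ and $\rho=\epsilon h/5$ are disjoint, and their union has diameter less than $c_0h$. One of them therefore contains no center. We use that value of $\rho$, so that $\Pi w=0$.

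Put $\eta=\epsilon/(5\sqrt T)$. The range of $T$ gives $\eta\le\rho$ and $\sqrt T(\rho^\nu+\eta)\le2\epsilon$. From now on replace $T$ by $\lfloor T\rfloor$. Consider the orbit $z_1=\rho e^{\mathrm i\omega t}$, $z_2=\eta e^{\mathrm iM\omega t}$, and let $v=-\sqrt2M\operatorname{Im}z_2$. Then
\[
w\circ x=\rho^\nu q_\omega,\qquad v\circ x=(\eta/\omega)\dot q_\omega .
\]
Lemma \ref{lm:moment} applies with $\mathbf a=(e^{\mathrm i\theta},0)$ and $\mathbf b=(0,e^{\mathrm iM\theta})$. For small $\epsilon$ and $h_0$, Lemma \ref{lm:avg} therefore gives $|S_H^*\dot q_\omega+\beta q_\omega|_T\le\beta\sqrt T/2$. By Eq.~\ref{eq:dual} and Lemma \ref{lm:energy}, the function $g=U(T)w-w$ satisfies
\[
(g,v)\ge\frac{\gamma\beta\eta\rho^\nu T}{2\omega}\asymp\sqrt Th^\nu,\qquad\|g\|\lesssim\sqrt Th^\nu .
\]
Lemma \ref{lm:read} gives $\|g\|_0\gtrsim\sqrt Th^\nu$. The initial estimates $\pm w$ produce the same $\hat f_n$, and their exact estimates differ by $2U(t)w$. One of them, after normalization, has the stated error.
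\end{proof}

\section{Conclusions}
The exponential factor in the error bound for the RKHS embedding method can be replaced by an additive term $\sqrt Th^\nu$. When $k\ge2$ and $\nu>1$, thin loops show that this term is sharp for every sufficiently dense set of centers, up to the time $h^{-2\nu}$ at which the error reaches order one. A zero initial estimate improves the rate but leaves the order of this horizon unchanged. For general initial estimates, other schemes of order $n$ fixed in advance do no better than evenly spread centers. Knowledge of the trajectory lengthens the horizon by a factor of $n$, up to a logarithm.

Three questions are left open: the sharp bounds when $k=1$ or $\nu\le1$, the dependence on $h$ of the constant in Proposition \ref{pr:drift}, and whether the logarithm in Theorem \ref{th:adapted} is needed.

\end{document}
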